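# How Many Heterogeneous External Studies Can a Cox Analysis Use? A Local Efficiency Threshold Set by the Arithmetic of the Hazard Ratio

Claude

*Autonomous unpublished manuscript*

## Abstract

Published $t$-year survival proportions can improve the estimation of a hazard ratio even when each external study has its own unknown multiple of the baseline hazard. Zang, Chan and Gao gave a noniterative update for a fixed number of such studies. We determine how fast that number can grow.

We consider a binary treatment and $M$ external studies, each with $N$ fully followed subjects per arm and a baseline risk in a known compact range. Both $M$ and $N$ grow, the total external sample size is proportional to the internal one, and the limiting distribution of baseline risks has a continuous component that is bounded below on an interval. Efficiency is measured by the local asymptotic minimax variance at a given hazard ratio $\gamma_0$.

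The answer depends on how well $\gamma_0$ is approximated by fractions. If $\gamma_0$ is badly approximable, the full efficiency gain is attainable if and only if $\log M=o(N^{3/2}\log N)$, and some gain is attainable if and only if $\log M=O(N^{3/2}\log N)$. For every $\gamma_0$ that is not a Liouville number, we give necessary and sufficient conditions that agree up to a constant factor in $\log M$. When $\log M$ grows as a power of $N$, and $N$ runs through all large integers, the critical power is $1+1/\{2(\mu-1)\}$, where $\mu$ is the irrationality exponent of $\gamma_0$. The gains are attained by noniterative updates, and the lower bounds apply to all estimators. The results are local and are not uniform in $\gamma_0$.

## 1 Introduction

Survival proportions at a fixed horizon are among the most widely published summaries in medicine. An investigator fitting a proportional hazards model may find them in many external reports, each drawn from a population with a different baseline risk. It is natural to ask how much of this information can be recovered when it is divided among many small studies.

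Huang et al. (2016) combined subgroup survival probabilities with a Cox model and allowed the external baseline hazard to be an unknown multiple of the internal one. Zhang et al. (2020) accounted for sampling error in external summaries, and Gao and Chan (2023) replaced constrained maximization by a single update. Zang et al. (2023) joined these ideas for semiparametric models and several external studies. In their Table 3, a second external study with a different unknown multiplier reduces the variance further. Hu et al. (2022) derived the efficiency bound for a fixed number of transportable summaries. None of these results lets the number of studies grow.

With $M$ studies of size $N$ per arm, the multipliers become incidental parameters in the sense of Neyman and Scott (1948). Plug-in estimation generally requires $M=o(N)$, and bias corrections relax this condition (Li et al., 2003; Hahn and Newey, 2004). The higher-order orthogonalization of Bonhomme et al. (2024) allows $M=o(N^s)$ for any fixed $s$. Dhaene and Weidner (2023) studied approximate moment conditions for two binomial counts with a probit link. For average effects, Beyhum et al. (2026) obtained a bias that is exponentially small in $N$, which corresponds to $\log M$ of order $N$. On the negative side, Chamberlain (2010) showed that, with two binary observations per stratum, positive information essentially requires the logistic link.

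We locate the limit for the two-arm proportional hazards model, under the assumptions of Section 2.1 and in the local minimax sense. For almost every hazard ratio, full efficiency persists far beyond the exponential range, up to $\log M=N^{3/2-\epsilon}$. At $\log M=N^{3/2+\epsilon}$, no estimator improves asymptotically on the partial likelihood estimator. The exact threshold is governed by the first multiple of the hazard ratio that comes within order $N^{-1/2}$ of an integer without being one. We know of no earlier efficiency threshold of this kind.

Some of our tools are borrowed. Pairing unbiased estimation of an approximating polynomial with a moment-matching lower bound is standard in functional estimation (Lepski et al., 1999; Cai and Low, 2011; Wu and Yang, 2016). Our polynomial is modeled on the Hermite–Padé approximants of Mahler (1931). Coman and Poletsky (2010) related the size of polynomials on the curve $(e^z,e^{\gamma z})$ to the Diophantine properties of $\gamma$. The statistical problem also requires the variance to be correct to first order, and this requirement produces the scale $N^{-1/2}$ and the power $3/2$.

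Section 2 gives the model, the update and the main theorem. Section 3 evaluates the threshold for particular classes of hazard ratios, and Section 4 discusses limitations. Proofs are in Web Appendix A.

## 2 Methods

### 2.1 Model and Data

The internal study consists of $n$ independent right-censored observations with a binary treatment $Z$ and cumulative hazard $\Lambda(\cdot)e^{\theta Z}$. Write $\gamma=e^\theta$ for the hazard ratio. This is Example 2 of Zang et al. (2023).

As in their Section 3.2, external study $m$ has cumulative hazard $\pi_m\Lambda(\cdot)e^{\theta Z}$ with $\pi_m$ unknown. It follows $N$ subjects per arm to time $t$ and reports the two survival proportions. With $u_m=\pi_m\Lambda(t)$, the numbers of survivors are
$$X_m\sim \mathrm{Bin}(N,e^{-u_m}),\qquad Y_m\sim\mathrm{Bin}(N,e^{-\gamma u_m}),\qquad m=1,\dots,M.$$
All counts are independent of each other and of the internal data. We work with the free parameters $u_m$, and from now on $\pi$ denotes the usual constant. Limits are taken as $n\to\infty$, around a fixed $(\theta_0,\Lambda_0)$, and $\gamma_0=e^{\theta_0}$.

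**Assumption 1.** $M\to\infty$, $N\to\infty$ and $MN/n\to\rho\in(0,\infty)$.

**Assumption 2.** The $u_m$ lie in a known interval $[a,b]\subset(0,\infty)$. Their empirical distribution converges weakly to a distribution $G$ that dominates a positive multiple of Lebesgue measure on some interval $[a',b']$ with $a'<b'$. The value $\gamma_0$ is interior to a known compact interval $\Gamma\subset(0,\infty)$.

**Assumption 3.** In the internal study, $0<\Pr(Z=1)<1$. Censoring has a fixed law and is independent of survival given $Z$. Follow-up ends at a time $t^*\ge t$, which is reached with positive probability in both arms. The function $\Lambda_0$ is continuous, and $0<\Lambda_0(t)\le\Lambda_0(t^*)<\infty$.

A *local sequence* consists of $\theta_n=\theta_0+h/\sqrt n$ for some $h\in\mathbb R$, a baseline $d\Lambda_n=e^{\zeta/\sqrt n}d\Lambda_0$ for some bounded function $\zeta$, and a deterministic array of $u_m$ satisfying Assumption 2 with the given $G$. The best attainable asymptotic variance is
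$$\mathcal V=\inf_{(\hat\theta_n)}\ \sup_{B>0}\ \sup_{\text{local sequences}}\ \limsup_{n\to\infty}\ E\min\{n(\hat\theta_n-\theta_n)^2,B\},$$
where the infimum is over all sequences of estimators.

We use two standard facts under Assumption 3 (Andersen and Gill, 1982; Begun et al., 1983). First, along each local sequence the partial likelihood estimator satisfies $\sqrt n(\tilde\theta-\theta_n)\to N(0,1/I_0)$, and the observed information per subject $\hat I_0$ converges in probability to $I_0>0$. Second, for a least favorable choice $\zeta=h\zeta_0$, the internal experiment indexed by $h$ is locally asymptotically normal with information $I_0$.

Define
$$I(u;\gamma)=\left\{\frac{e^u-1}{u^2}+\frac{e^{\gamma u}-1}{\gamma^2u^2}\right\}^{-1},\qquad I_1=\int I(u;\gamma_0)\,dG(u).$$
The efficient Fisher information for $\theta$ in study $m$ is $NI(u_m;\gamma)$. The two benchmark variances are therefore
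$$V_{\rm int}=1/I_0,\qquad V_{\rm all}=1/(I_0+\rho I_1).$$
The first ignores the external studies. The second adds up their information, as is legitimate when $M$ is fixed.

**Remark 1.** Estimating each multiplier from its control arm leads to the residual $Y_m/N-(X_m/N)^\gamma$. With $p=e^{-u_m}$, its mean is $-\gamma(\gamma-1)p^{\gamma-1}(1-p)/(2N)+O(N^{-2})$. The average of $M$ residuals has standard deviation of order $(MN)^{-1/2}$. Unless $\gamma=1$, the bias matters once $M$ is of order $N$.

### 2.2 Incorporating Many External Studies

Let $(X)_l$ denote a falling factorial. A polynomial $Q(p,q)=\sum Q_{lj}p^lq^j$ of degree at most $N$ in the two survival probabilities has the unbiased estimator
$$\hat Q(X,Y)=\sum_{l,j}Q_{lj}\frac{(X)_l(Y)_j}{(N)_l(N)_j}.$$
Given a pilot value $g$ of the hazard ratio, use the coordinates
$$p=e^{-u},\qquad q=e^{-gu-z},$$
and put $w(u)=I(u;g)/(gu)$. We seek a polynomial that is close to $w(u)z$ for small $z$ and extremely small at $z=0$. The first property gives efficiency, and the second controls the bias.

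Let $\|y\|$ be the distance from $y$ to the nearest integer, and set
$$d_J(g)=\min_{1\le s\le J}\|sg\|,\qquad d_0(g)=1.$$
Let $J\ge0$ be the least integer such that
$$\log M\le c_0N(J+1)\log(2J+2),\tag{1}$$
where $c_0$ is the constant of Lemma 1 in Web Appendix A.1. Define real coefficients $a_j$ by
$$H(z)=\frac{\prod_{|s|\le J}(1-e^{-z+2\pi \mathrm isg})}{\prod_{s=1}^J4\sin^2(\pi sg)}=\sum_{j=0}^{2J+1}a_je^{-jz}.\tag{2}$$
Let $L=\lfloor\eta N\rfloor$ for a small constant $\eta>0$. Let $\varphi$ be the $N(0,\sigma^2)$ density, where $\sigma^2=L/\{8(b+1)(J+1)\}$, and put
$$F(u,z)=\sum_{j=0}^{2J+1}\sum_{l=-L}^{L}a_j\varphi(l+jg)\,p^lq^j.\tag{3}$$
If $l$ ran over all integers, Poisson summation would turn (3) into
$$\sum_{k\in\mathbb Z}e^{\sigma^2(u+2\pi \mathrm ik)^2/2}\,H(z-2\pi \mathrm ikg).\tag{4}$$
At $z=0$, the zeros of $H$ remove every term with $|k|\le J$. The polynomial $Q$ is obtained from (3) by one Lagrange interpolation correction and one multiplication by a polynomial in $p$. Both are specified in Web Appendix A.1.

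Let $\bar\psi=M^{-1}\sum_m\hat Q(X_m,Y_m)$ and $\hat I_1=M^{-1}\sum_mI(\hat u_m;g)$, where $\hat u_m$ is $-\log(X_m/N)$ truncated to $[a,b]$. The update is
$$\hat\theta=\log g+\frac{n\hat I_0(\tilde\theta-\log g)+MN\bar\psi}{n\hat I_0+MN\hat I_1}.\tag{5}$$
We take $g=e^{\tilde\theta}$, and return $\tilde\theta$ if $g\notin\Gamma$ or $d_J(g)<N^{-2/3}$. This estimator uses no knowledge of $\gamma_0$ beyond $\Gamma$, and no knowledge of $G$. It is the estimator meant below whenever $\gamma_0$ is irrational.

**Remark 2.** At a rational value $\gamma_0=k_1/k_0$ there is an exact relation $p^{k_1}=q^{k_0}$. For example, when the hazard ratio is 2, the statistic $(X)_2/(N)_2-Y/N$ has mean zero for every baseline risk. To bound $\mathcal V$ at a rational $\gamma_0$, we use (5) with $g=\gamma_0$ and with $Q$ a multiple of $p^{k_1}-q^{k_0}$. This version is tailored to the center $\gamma_0$, but does not use the local parameter $h$.

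### 2.3 The Limit on the Number of Studies

For $x>0$, define
$$k_N(x)=\min\{k\ge1:\ 0<N\|k\gamma_0\|^2\le x\},\qquad T_N(x)=N\,k_N(x)\log\{2k_N(x)\}.$$
Both are infinite if no such $k$ exists.

The irrationality exponent $\mu$ of $\gamma_0$ is the supremum of those $s$ for which $0<\|k\gamma_0\|<k^{1-s}$ for infinitely many $k$. We set $\mu=1$ for rational $\gamma_0$. The numbers with $\mu=\infty$ are the Liouville numbers.

**Theorem 1.** *Under Assumptions 1–3, $V_{\rm all}\le\mathcal V\le V_{\rm int}$. There are positive constants $c_0=c_0(a,b,\Gamma)$ and $C_0=C_0(a,b,\Gamma,G)$ with the following properties.*

*(a) If, for every $x>0$, $\log M\le c_0T_N(x)$ for all large $n$, then $\mathcal V=V_{\rm all}$. The update (5), modified as in Remark 2 if $\gamma_0$ is rational, satisfies $\sqrt n(\hat\theta-\theta_n)\to N(0,V_{\rm all})$ along every local sequence.*

*(b) If, for some $x>0$, $\log M\le c_0T_N(x)$ for all large $n$, then $\mathcal V<V_{\rm int}$.*

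*Suppose in addition that $\gamma_0$ is not a Liouville number.*

*(c) If, for some $x>0$, $\log M\ge C_0T_N(x)$ for infinitely many $n$, then $\mathcal V>V_{\rm all}$.*

*(d) If, for every $x>0$, $\log M\ge C_0T_N(x)$ for infinitely many $n$, then $\mathcal V=V_{\rm int}$.*

Apart from the constant, the hypothesis of (c) is the negation of that of (a), and the hypothesis of (d) is the negation of that of (b).

**Remark 3.** The arithmetic enters through the complex shift $u\mapsto u+2\pi\mathrm ik$. This shift leaves the control survival probability unchanged and multiplies the treated one by $e^{-2\pi\mathrm ik\gamma_0}$. When $\|k\gamma_0\|$ is nonzero and smaller than the sampling error $N^{-1/2}$, the imaginary part of the resulting likelihood ratio is nearly proportional to the score for $\theta$. A real perturbation of $G$ reproduces the effect of the shift, at the cost of a factor $\exp\{CNk\log(2k)\}$ in its size. The perturbation becomes admissible when $\sqrt n$ exceeds this factor.

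## 3 Special Cases

### 3.1 Badly Approximable Hazard Ratios

A number $\gamma_0$ is badly approximable if $\inf_{k\ge1}k\|k\gamma_0\|>0$. These numbers are dense and include every quadratic irrational, such as $\sqrt2$. For them, the unspecified constants disappear from the criterion.

**Corollary 1.** *Suppose that Assumptions 1–3 hold and $\gamma_0$ is badly approximable. Let*
$$\kappa=\limsup_{n\to\infty}\frac{\log M}{N^{3/2}\log N}.$$
*Then $\mathcal V=V_{\rm all}$ if $\kappa=0$; $V_{\rm all}<\mathcal V<V_{\rm int}$ if $0<\kappa<\infty$; and $\mathcal V=V_{\rm int}$ if $\kappa=\infty$.*

In terms of the internal sample size, the critical size of an external study is $N\asymp(\log n/\log\log n)^{2/3}$.

### 3.2 Arbitrary Hazard Ratios

**Corollary 2.** *Suppose that Assumptions 1–3 hold, that $N$ takes every sufficiently large integer value, and that $\log M=N^{\alpha+o(1)}$ for some $\alpha>0$. Put*
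$$\alpha^*=1+\frac1{2(\mu-1)},$$
*with $\alpha^*=\infty$ if $\mu=1$ and $\alpha^*=1$ if $\mu=\infty$. Then $\mathcal V=V_{\rm all}$ if $\alpha<\alpha^*$, and $\mathcal V=V_{\rm int}$ if $\alpha>\alpha^*$.*

Classical values of $\mu$ (Bugeaud, 2004) give the following table.

| Hazard ratio $\gamma_0$ | $\mu$ | Critical power $\alpha^*$ |
|---|---|---|
| Rational | $1$ | $\infty$ |
| Lebesgue-almost every value | $2$ | $3/2$ |
| Algebraic irrational | $2$ | $3/2$ |
| $e$, that is, $\theta_0=1$ | $2$ | $3/2$ |
| Liouville number | $\infty$ | $1$ |

Every $\mu\in[2,\infty]$ occurs, so every critical power in $[1,3/2]$ occurs.

## 4 Discussion

In the two-arm model, the efficiency gain that Zang et al. (2023) observed from heterogeneous external studies can be retained for a number of studies that is superexponential in their size, at almost every hazard ratio. A single update still suffices, provided that it is built from a nearly unbiased polynomial. Past the threshold of Theorem 1(d), the external data are locally uninformative to first order, although their nominal Fisher information remains proportional to $n$.

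The results are local in $\theta$. Liouville numbers are dense, so Corollary 2 rules out any gain that is uniform over an interval of hazard ratios when $\alpha>1$. The constants have not been optimized, and we make no claim about the finite-sample performance of (5). The lower bounds describe a limit of principle and do not restrict a synthesis of a few large studies.

We have assumed a binary treatment, equal arm sizes and complete external follow-up to time $t$. Kaplan–Meier summaries under external censoring are not covered. Neither are subgroups defined by a continuous covariate, which Zang et al. (2023) used in their simulations. The periodicity in Remark 3 is generally absent for such subgroups, so their threshold may be different.

## Web Appendix A

Throughout, $N$ is sufficiently large. Positive constants $c$ and $C$ may change from line to line. They depend only on $a$, $b$ and $\Gamma$, and in Section A.3 also on $G$. A subscript $x$ marks additional dependence on $x$.

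### A.1 Construction of the Polynomial

For $\varrho>1$, let $\mathcal E(\varrho)$ be the closed region bounded by the Bernstein ellipse with parameter $\varrho$ and foci $e^{-b}$ and $e^{-a}$. Choose $\varrho$ so close to 1 that, on $\mathcal E(\varrho^2)$, the function $u=-\log p$ is analytic and satisfies
$$|u|\le b+1,\qquad|\operatorname{Im}u|\le\min(1,\operatorname{Re}u),$$
and $w(u)$ is analytic and bounded, uniformly in $g\in\Gamma$. Put $U=\{-\log p:p\in\mathcal E(\varrho)\}$.

Fix $r_0\in(0,1)$ small enough that the following holds for all $u\in[a,b]$, $g\in\Gamma$ and $|\gamma-g|\le r_0$. On the complex polydisc of radius $2r_0$ about $(e^{-u},e^{-\gamma u})$, the coordinates $u'=-\log p'$ and $z'=g\log p'-\log q'$ are analytic, with $u'\in U$ and $|z'|\le1$.

**Lemma 1.** *There are $\eta,c_0>0$ such that the following holds. If $g\in\Gamma$, $J\ge0$ and $d=d_J(g)\ge N^{-2/3}$, there is a real polynomial $Q$ of total degree at most $r_0^2N$ such that*
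$$|Q(e^{-u},e^{-gu})|\le\exp\{-c_0N(J+1)\log(2J+2)\},\qquad u\in[a,b],\tag{6}$$
$$|Q(e^{-u},e^{-gu-z})-w(u)z|\le C\left(\frac{|z|^2}{d}+\frac1{N^2}\right)e^{5|z|/d},\qquad u\in U,\ |z|\le1.\tag{7}$$
*For a fixed rational $g$, there is a real polynomial of total degree at most $r_0^2N$ for which the left side of (6) is zero and (7) holds with $d=1$ and a constant depending on $g$.*

*Proof.* Write $D=J+1$ and $A=8(b+1)$, so that $\sigma^2=L/(AD)$. The points $0,g,\dots,Jg$ are $d$-separated modulo 1, so $D\le1/d\le N^{2/3}$. Hence $\sigma^2\ge cN^{1/3}$ and $(2J+1)g\le L/2$.

*Step 1: bounds on $H$.* The factors $s$ and $-s$ in (2), together with their denominator, equal
$$e^{-z}\left\{1+\frac{\sinh^2(z/2)}{\sin^2(\pi sg)}\right\}.\tag{8}$$
Thus $H(0)=0$ and $H'(0)=1$.

The $m$th smallest of $\|g\|,\dots,\|Jg\|$ is at least $md/2$, and $|\sin\pi y|\ge2\|y\|$. For $|z|\le1$, the product of (8) over any subset of $\{1,\dots,J\}$ therefore has modulus at most
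$$e^{J|z|}\prod_{m\ge1}\left(1+\frac{|z|^2}{m^2d^2}\right)\le e^{(1+\pi)|z|/d}\le e^{5|z|/d}.$$
In particular, $|H(z)/z|\le2e^{5|z|/d}$. Apply the Schwarz lemma to $H(z)/z-1$ for $|z|\le d$, and use this bound directly for $|z|\ge d$. The result is
$$|H(z)-z|\le C|z|^2d^{-1}e^{5|z|/d},\qquad|z|\le1.\tag{9}$$

The numerator of $H(z-2\pi\mathrm ikg)$ runs over $k-J\le s\le k+J$. If $|k|\le J$, the pairs $\pm s$ with $1\le s\le J-|k|$ are still present. The other $2|k|+1$ numerator factors have modulus at most 4, and the other $|k|$ denominator factors are at least $16d^2$. If $|k|>J$, bound all factors in this second way. In both cases,
$$|H(z-2\pi\mathrm ikg)|\le4d^{-2|k|}e^{5|z|/d},\qquad|z|\le1.\tag{10}$$
Expanding (2) also gives $\sum_j|a_j|\le2d^{-2J}\le2N^{2J}$.

*Step 2: Poisson summation.* We have $p^lq^j=e^{-(l+jg)u-jz}$ and
$$\sum_{l\in\mathbb Z}\varphi(l+jg)e^{-(l+jg)u}=\sum_{k\in\mathbb Z}e^{\sigma^2(u+2\pi\mathrm ik)^2/2}e^{2\pi\mathrm ikjg}.$$
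This proves (4) for the untruncated sum.

A term omitted from (3) has $\lambda=l+jg$ with $|\lambda|\ge L/2$, so that $\lambda^2/(4\sigma^2)\ge(b+1)D|\lambda|$. For $|u|\le(b+1)D$, it follows that $\varphi(\lambda)|e^{-\lambda u}|\le e^{-D|\lambda|}$. For such $u$ and $|z|\le1$, the difference between (3) and (4) is therefore at most
$$8N^{2J}e^{2J+1}e^{-LD/2}\le e^{-LD/3}.$$

At $z=0$, only terms with $|k|\ge D$ remain in (4). For these terms and $|u|\le D$, we have $\operatorname{Re}(u+2\pi\mathrm ik)^2\le-26k^2$. Hence
$$|F(u,0)|\le e^{-LD/3}+8N^{2J}e^{-13LD/A}\le\varepsilon:=e^{-LD/A},\qquad|u|\le D.\tag{11}$$

For $u\in U$, we have $|e^{\sigma^2u^2/2}|\ge1$ and
$$\left|e^{\sigma^2\{(u+2\pi\mathrm ik)^2-u^2\}/2}\right|\le e^{-13\sigma^2k^2}.$$
Combining these bounds with (10) and $\sigma^2\ge cN^{1/3}$ gives
$$|e^{-\sigma^2u^2/2}F(u,z)-H(z)|\le N^{-2}e^{5|z|/d},\qquad u\in U,\ |z|\le1.\tag{12}$$

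*Step 3: gaining the factor $\log(2D)$.* Let $J'=\lfloor D/(10A)\rfloor$. If $J'<2(b+1)$, put $F^*=F$. Otherwise, take the $K=LJ'$ distinct nodes
$$\lambda_{lj}=l+jg,\qquad-L\le l<0,\quad0\le j<J',$$
which lie in $[-L,L]$. Let $\ell_{lj}$ be their Lagrange basis polynomials.

Write $F(u,0)=\int e^{-\lambda u}d\nu(\lambda)$, where $\nu$ is the finite signed measure given by (3). Set
$$\beta_{lj}=\int\ell_{lj}\,d\nu,\qquad F^*(u,z)=F(u,z)-\sum_{l,j}\beta_{lj}p^lq^j.$$
The measure with masses $\beta_{lj}$ at the nodes has the same moments as $\nu$ through order $K-1$. Thus $F^*(\cdot,0)$ has a zero of order at least $K$ at the origin.

By (11) and Cauchy's inequality,
$$\left|\int\lambda^s\,d\nu\right|\le\varepsilon\,s!\,D^{-s}\le\varepsilon L^s,\qquad s<K.$$
Expanding the numerator of $\ell_{lj}$ gives
$$|\beta_{lj}|\le\varepsilon\prod_{(l',j')\ne(l,j)}\frac{2L}{|\lambda_{lj}-\lambda_{l'j'}|}.$$
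For each $j'$, order the $L$ distances from $\lambda_{lj}$ to the nodes $\lambda_{l'j'}$. The smallest is at least $d$, except when $j'=j$, in which case it is omitted from the product. The remaining distances are at least $1/2,2/2,\dots,(L-1)/2$. Hence
$$\sum_{l,j}|\beta_{lj}|\le\varepsilon K\left\{\frac{(2L)^L2^{L-1}}{d\,(L-1)!}\right\}^{J'}\le\varepsilon K\{NL(4e)^L\}^{J'}\le\varepsilon e^{4K}.$$

The monomials in $F-F^*$ have modulus at most $e^K$ when $u\in U$ and $|z|\le1$, and also when $|u|\le J'$ and $z=0$. On both sets,
$$|F-F^*|\le\varepsilon e^{5K}\le\varepsilon^{1/2}.$$
So (12) holds for $F^*$ with its right side doubled. The Schwarz lemma on the disc $|u|\le J'$ gives $|F^*(u,0)|\le2\varepsilon^{1/2}(b/J')^K$ for $u\in[a,b]$. Since $J'\ge\max\{2b,D/(20A)\}$, we obtain
$$|F^*(u,0)|\le\exp\{-cLD\log(2D)\},\qquad u\in[a,b].\tag{13}$$
When $F^*=F$, the integer $D$ is bounded, and (13) follows from (11). If $b>D$, use instead the following version of that estimate. For real $u\in[a,b]$, the truncation bound of Step 2 still applies, and the terms of (4) with $|k|\ge D$ are at most $2N^{2J}e^{-13\sigma^2k^2}$ after division by $e^{\sigma^2u^2/2}\ge1$. In every case, therefore,
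$$|e^{-\sigma^2u^2/2}F^*(u,0)|\le\exp\{-cLD\log(2D)\},\qquad u\in[a,b].\tag{14}$$
Only (14) is used below.

*Step 4: normalization.* As a function of $p$, $w(u)e^{Lu-\sigma^2u^2/2}$ is analytic and bounded by $Ce^{(b+1)L}$ on $\mathcal E(\varrho^2)$. Let $W$ be its Chebyshev series on $[e^{-b},e^{-a}]$, truncated at degree $C_1L$. The error on $\mathcal E(\varrho)$ is at most $Ce^{(b+1)L}\varrho^{-C_1L}$.

On $U$, we have $|p^Le^{\sigma^2u^2/2}|\le e^{(b+1)L}$. Thus an integer $C_1$, independent of $\eta$, can be chosen so that
$$W(p)p^Le^{\sigma^2u^2/2}=w(u)+O(e^{-L}),\qquad u\in U.$$
Define $Q=W(p)p^LF^*$. This is a real polynomial of total degree at most $(C_1+3)L$, and we take $\eta=r_0^2/(C_1+3)$. Since
$$Q=\{w(u)+O(e^{-L})\}\,e^{-\sigma^2u^2/2}F^*(u,z),$$
inequality (6) follows from (14), and (7) follows from (9) and (12).

If $g=k_1/k_0$, then $p^{k_1}-q^{k_0}=e^{-k_1u}(1-e^{-k_0z})$. Take $Q=W(p)(p^{k_1}-q^{k_0})$, where $W$ is the Chebyshev series of $w(u)e^{k_1u}/k_0$ truncated at degree $\lfloor r_0^2N/2\rfloor$. Then
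$$Q=\{w(u)+O(e^{-cN})\}\,\frac{1-e^{-k_0z}}{k_0},$$
which proves the last assertion. ∎

### A.2 Asymptotic Distribution of the Update

**Lemma 2.** *Let $Q$ have total degree at most $r_0^2N$ and satisfy (7), with $Nd^2\ge x>0$. Let $u\in[a,b]$ and $|\gamma-g|\le N^{-1/2}$. Let $X$ and $Y$ be independent binomial counts with $N$ trials and probabilities $p=e^{-u}$ and $q=e^{-\gamma u}$. Put*
$$\psi^0=w(u)\left\{g\,\frac{X/N-p}{p}-\frac{Y/N-q}{q}\right\}.$$
*Then*
$$\left|E\hat Q-Q(e^{-u},e^{-gu})-w(u)u(\gamma-g)\right|\le C_x|\gamma-g|\,\frac{|\gamma-g|+N^{-1}}{d},\tag{15}$$
$$N\operatorname{var}(\hat Q-\psi^0)\le\frac{C_x}{Nd^2}.\tag{16}$$

*Proof.* Let $z_0=(\gamma-g)u$ and $f(z)=Q(e^{-u},e^{-gu-z})-w(u)z$. On the disc of radius $r=|z_0|+1/N$, inequality (7) gives $|f|\le C_xr^2/d$. By the Schwarz lemma, $|f(z_0)-f(0)|\le C_xr|z_0|/d$. This is (15).

Next, put
$$R(p',q')=Q(p',q')-w(u)\left\{z_0+g\frac{p'-p}{p}-\frac{q'-q}{q}\right\}=\sum_{l,j}R_{lj}(p'-p)^l(q'-q)^j.$$
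The unbiased estimator of the monomial $(p'-p)^l(q'-q)^j$ is the average of all products of $l$ distinct centered control indicators and $j$ distinct centered treated indicators. Different products are orthogonal, so
$$\operatorname{var}(\hat Q-\psi^0)=\sum_{l+j\ge1}R_{lj}^2\,\frac{\{p(1-p)\}^l\{q(1-q)\}^j}{\binom Nl\binom Nj}.$$
For $s=l+j$, the fraction is at most $\{s/(4N)\}^s$, because $\binom Nl\ge(N/l)^l$.

On the polydisc of radius $r\in[N^{-1/2},r_0]$ about $(p,q)$, we have $|z'|\le Cr$. Inequality (7) and a Taylor expansion of $w(u')z'$ give $|R|\le Cr^2d^{-1}e^{Cr/d}$ there.

Apply Cauchy's inequality with $r=(s/N)^{1/2}$, which is allowed by the degree bound. We obtain
$$\operatorname{var}(\hat Q-\psi^0)\le\frac{C}{N^2d^2}\sum_{s\ge1}(s+1)s^24^{-s}e^{C\sqrt{s/x}}.$$
The series converges, which proves (16). ∎

**Proposition 1.** *Under Assumptions 1–3, let $J$ be given by (1). If $Nd_J(\gamma_0)^2\to\infty$, the update (5) satisfies $\sqrt n(\hat\theta-\theta_n)\to N(0,V_{\rm all})$ along every local sequence. The update of Remark 2 has the same limit whenever $\gamma_0$ is rational. If $\liminf Nd_J(\gamma_0)^2>0$, then $\mathcal V<V_{\rm int}$.*

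*Proof.* Take $g=e^{\tilde\theta}$, so that $g-\gamma_0=O_P(n^{-1/2})$. Minimality of $J$ gives $J\le C\log M$. Therefore
$$\sqrt N\,|d_J(g)-d_J(\gamma_0)|\le\sqrt N\,J|g-\gamma_0|=O_P(M^{-1/2}\log M)=o_P(1).$$
Under either condition on $d_J(\gamma_0)$, Lemmas 1 and 2 apply on an event that is determined by the internal data and has probability tending to one. We condition on the internal data and work on this event.

By (1), the right side of (6) is at most
$$\min(M^{-1},2^{-c_0N})\le M^{-1/2}2^{-c_0N/2}=o(n^{-1/2}).$$
The last fraction in (15) is $O_P(M^{-1/2}+N^{-1/2})$. Since $w(u)ug=I(u;g)$, it follows that
$$E(\bar\psi\mid\text{internal data})=I_1(\theta_n-\log g)+o_P(n^{-1/2}).\tag{17}$$

Suppose that $Nd_J(\gamma_0)^2\to\infty$. Let $\bar\psi^0$ be the average of the $M$ variables $\psi^0$. By (16) and (17),
$$\bar\psi=I_1(\theta_n-\log g)+\bar\psi^0+o_P(n^{-1/2}).$$
Conditionally, $MN\bar\psi^0$ is a sum of $2MN$ independent, centered and uniformly bounded variables. Also, $N\operatorname{var}\psi^0\to I(u;\gamma_0)$ uniformly in $u$. Hence $\sqrt n\,\bar\psi^0\to N(0,I_1/\rho)$, asymptotically independently of $\tilde\theta$.

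Since $E|\hat u_m-u_m|\le CN^{-1/2}$, we have $\hat I_1\to I_1$ in probability. Substitution in (5) gives
$$\hat\theta-\theta_n=\frac{I_0(\tilde\theta-\theta_n)+\rho\bar\psi^0}{I_0+\rho I_1}+o_P(n^{-1/2}),$$
which has the stated limit. For rational $\gamma_0$, the same argument applies with $g=\gamma_0$, $d=1$ and zero on the left side of (6).

Finally, suppose only that $\liminf Nd_J(\gamma_0)^2>0$. Consider the damped update $\check\theta=\tilde\theta+s\bar\psi$ for a constant $s>0$, again returning $\tilde\theta$ when $Q$ is undefined. By (16) and (17),
$$\sqrt n(\check\theta-\theta_n)=(1-sI_1)\sqrt n(\tilde\theta-\theta_n)+s\xi_n+o_P(1).$$
Here $\xi_n$ has conditional mean zero and conditional variance at most a constant $C'$ that does not depend on the local sequence.

Apply Jensen's inequality, conditionally, to the concave function $y\mapsto\min(y,B)$. This gives
$$\mathcal V\le(1-sI_1)^2/I_0+C's^2,$$
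which is less than $1/I_0$ for small $s$. ∎

### A.3 Lower Bounds

We use the local asymptotic minimax theorem in the following form (van der Vaart and Wellner, 1996, Theorem 3.11.5). If experiments indexed by $h\in\mathbb R$ are locally asymptotically normal with information $\mathcal I>0$, then, for any estimators $\hat h_n$ and any $B>0$,
$$\sup_{\mathcal H\text{ finite}}\ \liminf_n\ \max_{h\in\mathcal H}E_{n,h}\min\{(\hat h_n-h)^2,B\}\ge E\min(\xi^2/\mathcal I,B),\qquad\xi\sim N(0,1).\tag{18}$$

For one external study, let $\phi(u)$ be the probability of a given outcome $(X,Y)$ at $(u,\gamma_0)$. Uniformly over outcomes, $\phi$ is entire and satisfies
$$|\phi(u)|\le e^{CN(1+|u|)}\quad(u\in\mathbb C),\qquad\phi(u)\ge e^{-C_2N}\quad(u\in[a,b]).\tag{19}$$
Put $v=\gamma_0u$, $p=e^{-u}$ and $q=e^{-v}$, and define
$$S_0=-\frac{u(X-Np)}{1-p},\qquad S_1=-\frac{v(Y-Nq)}{1-q}.$$
The score for $\theta$ is $S_1$, and $u\phi'(u)/\phi(u)=S_0+S_1$. The variances of $S_0$ and $S_1$ are $N\iota(u)$ and $N\iota(v)$, where $\iota(y)=y^2/(e^y-1)$.

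**Proposition 2.** *Under Assumptions 1–3, $\mathcal V\ge V_{\rm all}$. Moreover, there is a constant $C_0$ with the following property. Let $x>0$, and suppose that for infinitely many $n$ there is an integer $k\ge1$ such that*
$$e^{-N}\le\|k\gamma_0\|\le(x/N)^{1/2},\qquad\log M\ge C_0Nk\log(2k).\tag{20}$$
*Then, with $\Delta=C_0xe^{C_0x}$,*
$$\mathcal V\ge\left[I_0+\rho\int\left\{\frac1{I(u;\gamma_0)}+\frac1\Delta\right\}^{-1}dG(u)\right]^{-1}.\tag{21}$$

*Proof.* Write $\delta=h/\sqrt n$, and move the internal parameters along the least favorable path.

For the first assertion, take an array satisfying Assumption 2 that lies in $[a+n^{-1/4},b-n^{-1/4}]$. Replace $u_m$ by $u_me^{-\delta\omega(u_m)}$, where $\omega(u)=\iota(v)/\{\iota(u)+\iota(v)\}$. The score of study $m$ is $S_1-\omega(S_0+S_1)$, with variance $NI(u_m;\gamma_0)$.

The external likelihood is that of $2MN$ independent Bernoulli variables whose probabilities are smooth in $\delta$ and bounded away from 0 and 1. The joint experiment is therefore locally asymptotically normal with information $I_0+\rho I_1$, and (18) gives $\mathcal V\ge V_{\rm all}$.

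For (21), we work along the subsequence in (20).

*Step 1: a complex shift imitates the score.* Let $\epsilon$ be $2\pi$ times the signed distance from $k\gamma_0$ to its nearest integer, and let $q'=qe^{-\mathrm i\epsilon}$. If $B_1,\dots,B_N$ are the survival indicators of the treated arm, then
$$\frac{\phi(u+2\pi\mathrm ik)}{\phi(u)}=\prod_{l=1}^N\left\{1+\frac{(q'-q)(B_l-q)}{q(1-q)}\right\}.$$
Taking imaginary parts gives
$$\frac{v\{\phi(u+2\pi\mathrm ik)-\phi(u-2\pi\mathrm ik)\}}{2\mathrm i\,\phi(u)\sin\epsilon}=S_1+S_2,$$
where $S_2$ collects the products of two or more centered indicators. The variables $S_0$, $S_1$ and $S_2$ are centered and orthogonal. With $y=N|q'-q|^2/\{q(1-q)\}\le CN\epsilon^2\le Cx$,
$$ES_2^2\le\frac{v^2(e^y-1-y)}{\sin^2\epsilon}\le CNxe^{Cx}\le N\Delta,$$
provided that $C_0$ is large enough.

Let $\omega_0,\omega_1,\omega_2$ be the functions of $u$ that sum to one and are proportional to $1/\iota(u)$, $1/\iota(v)$ and $1/\Delta$. Then
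$$S:=S_1-\omega_0(S_0+S_1)-\omega_2(S_1+S_2)=-\omega_0S_0+\omega_1S_1-\omega_2S_2$$
satisfies
$$E(S^2\mid u)\le N\{1/I(u;\gamma_0)+1/\Delta\}^{-1}.\tag{22}$$

For an entire function $f$, define
$$\mathcal Lf=\int\left[\omega_0\,uf'(u)+\omega_2\,v\,\frac{f(u+2\pi\mathrm ik)-f(u-2\pi\mathrm ik)}{2\mathrm i\sin\epsilon}\right]dG(u).$$
This functional does not depend on the outcome, is real on real polynomials, and annihilates constants. By construction,
$$\int S_1\phi\,dG-\mathcal L\phi=\int S\phi\,dG.\tag{23}$$
Cauchy's inequality and the lower bound on $\|k\gamma_0\|$ in (20) give
$$|\mathcal Lf|\le Ce^N\sup\{|f(u)|:|u|\le2\pi k+b+1\}.\tag{24}$$

*Step 2: a real perturbation reproduces the shift.* Let $\mathsf P_j$ be the orthonormal Legendre polynomials on $[a',b']$. For an integer $K$, let
$$\chi=\sum_{j=0}^K(\mathcal L\mathsf P_j)\,\mathsf P_j\quad\text{on }[a',b'],$$
and let $\chi=0$ elsewhere. Then $\int f\chi\,du=\mathcal Lf$ for every polynomial $f$ of degree at most $K$. In particular, $\int\chi\,du=0$.

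Since $|\mathsf P_j(u)|\le\{C(1+|u|)\}^{j+1}$ on $\mathbb C$, inequality (24) gives $\sup|\chi|\le e^N(Ck)^{K+1}$. For $j>K$, it follows that
$$\left|\mathcal L(u^j)-\int u^j\chi\,du\right|\le e^N(C_3k)^j,$$
with $C_3$ independent of $K$.

Apply (19) and Cauchy's inequality on the circle of radius $eC_3k$. The $j$th Taylor coefficient of $\phi$ at zero has modulus at most $e^{C_4Nk}(eC_3k)^{-j}$. Summing over $j>K$ and taking $K=\lceil(C_2+C_4+2)Nk\rceil$, we obtain
$$\left|\mathcal L\phi-\int\phi\chi\,du\right|\le e^{N+C_4Nk-K}\le e^{-(C_2+1)N},\qquad\sup|\chi|\le e^{CNk\log(2k)}.\tag{25}$$

*Step 3: the least favorable mixture.* For fixed $h$, we have $\delta=O(M^{-1/2})$. By (20) and (25), a sufficiently large $C_0$, independent of $x$ and $h$, ensures that
$$|\delta|\,N^2e^{C_2N}(1+\sup|\chi|)\to0.\tag{26}$$
By Assumption 2, $dG_\delta=dG-\delta\chi\,du$ is then a probability measure on $[a,b]$ for large $n$. It converges to $G$ in total variation.

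Draw the $u_m$ independently from $G_\delta$, and let $P_\delta$ be the resulting probability mass function of one study's counts at $\theta_0+\delta$. The first two derivatives in $\theta$ of the conditional probability of an outcome are $O(N)$ and $O(N^2)$. Thus
$$P_\delta-P_0=\delta\left(\int S_1\phi\,dG-\int\phi\chi\,du\right)+O\{\delta^2N^2(1+\sup|\chi|)\}.$$

Divide by $P_0\ge e^{-C_2N}$, and use (23), (25) and (26). This gives
$$P_\delta/P_0=1+\delta(\bar S+e_n),\qquad\max|e_n|\to0,$$
where $\bar S=P_0^{-1}\int S\phi\,dG$ is the conditional expectation of $S$ given the counts. Both $\bar S$ and $e_n$ have mean zero under $P_0$.

By Jensen's inequality and (22), along a further subsequence,
$$N^{-1}E\bar S^2\to\bar I\le\int\{1/I(u;\gamma_0)+1/\Delta\}^{-1}dG(u).$$
Moreover, $\max\bar S^2\le CNe^{C_2N}$, so $\max|\delta\bar S|\to0$ by (26). The sum of $\delta e_n$ over the $M$ studies has variance $o(M\delta^2)=o(1)$.

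A Taylor expansion of the logarithm now shows that the external log likelihood ratio is
$$\frac h{\sqrt n}\sum_{m=1}^M\bar S_m-\frac{h^2\rho\bar I}2+o_P(1).$$
By Lindeberg's theorem, $n^{-1/2}\sum_m\bar S_m\to N(0,\rho\bar I)$. The joint experiment is locally asymptotically normal with information $I_0+\rho\bar I$.

*Step 4: return to deterministic multipliers.* For fixed $h$, there is a sequence $\eta_n\to0$ such that the empirical distribution function of the $u_m$ is within $\eta_n$ of $G$ with probability tending to one. The loss is bounded, so the risk under the mixture is at most $o(1)$ plus the risk at some deterministic array with this property. These arrays, completed by any admissible arrays off the subsequence, define a local sequence.

Apply (18) with $\hat h_n=\sqrt n(\hat\theta_n-\theta_0)$, and let $B\to\infty$. This proves (21). ∎

### A.4 Proofs of Theorem 1 and the Corollaries

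*Proof of Theorem 1.* The estimator $\tilde\theta$ gives $\mathcal V\le V_{\rm int}$, and Proposition 2 gives $\mathcal V\ge V_{\rm all}$.

If $\gamma_0$ is rational, then $T_N(x)=\infty$ for each $x$ and all large $N$. Proposition 1 gives (a) and (b), and the hypotheses of (c) and (d) cannot hold.

Let $\gamma_0$ be irrational. If $\log M\le c_0T_N(x)$, the integer in (1) satisfies $J+1\le k_N(x)$. Hence $Nd_J(\gamma_0)^2>x$ for large $N$. Parts (a) and (b) follow from Proposition 1.

Dirichlet's approximation theorem gives $k_N(x)\le(N/x)^{1/2}$ for $N\ge x$. If $\mu<\infty$, there is $c'>0$ such that $\|k\gamma_0\|\ge c'k^{-\mu}$ for all $k$. Thus $k=k_N(x)$ satisfies $\|k\gamma_0\|\ge e^{-N}$ for large $N$, and Proposition 2 applies.

The right side of (21) exceeds $V_{\rm all}$ for every $x>0$, which proves (c). It tends to $V_{\rm int}$ as $x\to0$, which proves (d). ∎

*Proof of Corollary 1.* Let $\beta=\inf_kk\|k\gamma_0\|>0$. For large $N$,
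$$\beta(N/x)^{1/2}\le k_N(x)\le(N/x)^{1/2}.$$
All limit points of $T_N(x)/(N^{3/2}\log N)$ therefore lie in $[\beta/(2\sqrt x),\,1/(2\sqrt x)]$.

If $\kappa=0$, part (a) of Theorem 1 applies. If $\kappa<\infty$, part (b) applies with small $x$. If $\kappa>0$, part (c) applies with large $x$. If $\kappa=\infty$, part (d) applies. ∎

*Proof of Corollary 2.* Let $\alpha<\alpha^*$. If $\gamma_0$ is irrational and $\mu<s<\infty$, then $\|k\gamma_0\|\ge c'k^{1-s}$ for some $c'>0$ and all $k$. For fixed $x$, it follows that $k_N(x)$ is at least a constant multiple of $N^{1/\{2(s-1)\}}$. Hence $T_N(x)\ge N^{\alpha^*-o(1)}$.

If $\mu=\infty$, the bound $T_N(x)\ge N\log2$ suffices. If $\gamma_0$ is rational, $T_N(x)$ is eventually infinite. In every case, Theorem 1(a) applies.

Let $\alpha>\alpha^*$, so that $\gamma_0$ is irrational. Choose $s\in(1,\mu)$ and $\tau\in(0,2)$ with $\tau(s-1)(\alpha-1)>1$. There are infinitely many $k$ with $0<\|k\gamma_0\|<k^{1-s}$. For each sufficiently large such $k$, choose $n$ for which $N=\lceil\|k\gamma_0\|^{-\tau}\rceil$. Along this subsequence,
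$$N\|k\gamma_0\|^2\to0,\qquad\|k\gamma_0\|\ge N^{-1/\tau}\ge e^{-N},\qquad k\le N^{1/\{\tau(s-1)\}}.$$
The last inequality gives $Nk\log(2k)=o(\log M)$. Thus (20) holds infinitely often for every $x>0$. Letting $x\to0$ in (21) gives $\mathcal V=V_{\rm int}$. ∎
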